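# Optimal Ordinal Allocation Without Money Takes Exponential Time, Even with Ten Preference Rankings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner allocates $m$ services with limited capacities to a continuum of agents, who have an outside option and report only rankings. She maximizes utilitarian welfare and must make truthful reporting optimal at every ranking. Ashlagi and Shi (2016) compute the best ordinally efficient mechanism of this kind for a multinomial-logit prior, and ask whether other priors can be handled efficiently. We show, with no unproved complexity assumption, that in general they cannot. Deciding whether the first best is attainable is EXPTIME-complete, and for some $c>0$ no deterministic algorithm decides it in time $O(2^{cm})$. This holds when the prior is uniform on ten utility vectors. It also holds when each agent accepts at most two services and ranks them in a common order. Both results hold with or without ordinal efficiency.

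When ordinal efficiency is not imposed, approximation to inverse-polynomial additive accuracy is PSPACE-complete, and hardness extends to mixtures of ten logits. Priors with finite support on a line can be solved in polynomial time. Finally, lottery-plus-cutoff mechanisms always secure a $1/m$ share of optimal welfare, and lotteries over menus cannot guarantee more than $O(1/m)$.

*Keywords:* market design; assignment; ordinal mechanisms; large markets; submodularity; computational complexity

## 1. Introduction

School districts and housing agencies ask applicants to rank their options, and they charge no market-clearing prices. They also hold years of data on how applicants choose. It is natural to estimate a prior from these data and then compute the best truthful mechanism for it.

Ashlagi and Shi (2016) carry out this program in a large-market model. They identify truthful ordinal rules with monotone submodular functions. They show that when every ranking occurs, the efficient truthful rules are described by one lottery cutoff per service. For multinomial-logit priors they optimize these cutoffs in polynomial time. The first open problem they list is to find efficient algorithms for other priors.

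There are reasons for optimism. The continuum leaves a screening problem with one agent and a few linear constraints. If the prior is an explicit list of utility vectors and agents may report utilities, the best truthful mechanism solves a small linear program. Restricting reports to rankings looks like a further simplification.

We prove that this restriction makes the problem intractable. With one type of agent and a prior that is uniform on ten utility vectors, it is EXPTIME-complete to decide whether a truthful ordinal rule can attain the first best. The time required is exponential in the number of services, whatever the answer to P versus NP. The linear program with one variable for each set of services is therefore optimal up to the constant in the exponent. The same conclusions hold when agents agree on the order of the services and each accepts at most two. In this second result, "two" cannot be reduced.

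Requiring ordinal efficiency does not remove these lower bounds. When efficiency is not required, hardness also survives small errors, logit noise, and a return to finitely many agents. Moreover, unless PSPACE equals $\Sigma_2^p$, no class of rules that have short descriptions and can be evaluated quickly always contains a nearly optimal one.

Two further results put this in context. If the support of the prior is finite and lies on a line, an optimal truthful rule can be found in polynomial time. For general priors, the planner can retreat to lottery cutoffs at the cost of a factor $m$. Up to a constant, this loss is unavoidable for every rule that lets agents choose from a random menu. That class includes the rules induced by deferred acceptance, top trading cycles and serial dictatorship, with any priorities and lotteries.

### 1.1. Related Literature

The first related strand is optimal design without money in large markets. Besides Ashlagi and Shi (2016), the closest paper is Shi (2022), which optimizes over priority-based mechanisms through assortment planning and treats further choice models. Tokarski (2026) studies when pseudo-markets are optimal among cardinal mechanisms. Honarvar et al. (2026) find conditions under which common lotteries are optimal in a vertical model with outside options. Echenique and Pereyra (2026) obtain a linear program by imposing incentive constraints among a given set of rankings. We follow Ashlagi and Shi in imposing them at all rankings, which is unavoidable when the prior has full support.

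The second strand is the complexity of mechanism design. Conitzer and Sandholm (2002) show that optimal randomized mechanisms for a fixed number of agents with listed types are found by linear programming. Daskalakis et al. (2014) prove #P-hardness of revenue maximization for product priors, whose supports are exponentially large. Our lower bound is unconditional and uses ten support points. The use of complexity to rule out structural characterizations follows Gopalan et al. (2015).

The third strand concerns constraints on submodular functions, studied by Seshadhri and Vondrák (2014), Bhaskar and Kumar (2018), Im et al. (2022) and Hannula (2024). We use the hardness of general systems of such constraints as a tool, and prove it in full because we need specific bounds on size and error. That proof borrows two ideas. One is to encode machine moves by relabeling attributes (Casanova et al. 1984). The other is that a submodular function can be varied freely on an antichain (Bhaskar and Kumar 2018).

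Our main task is to pass from general systems to very simple markets, and known results point the other way. Prescribing a submodular function on a constant number of sets gives a tractable problem (Bhaskar and Kumar 2018). Efficient allocations are acyclic (Bogomolnaia and Moulin 2001), and maximizing total rank under acyclic constraints is tractable (see Im et al. 2022).

Finally, Pycia and Ünver (2015) show that a strategy-proof random mechanism need not be a lottery over deterministic strategy-proof ones. Section 4 measures what this is worth in welfare. The example there adapts a threshold construction that Gottlob et al. (2012) use to separate size bounds for database queries.

## 2. The Large-Market Environment

There is a unit mass of agents, all of the same public type, and a set $S$ of $m$ services. Service $s$ has capacity $q_s$. An outside option $o$ has unlimited capacity and utility zero. We write $A+y$ for $A\cup\{y\}$.

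Utility vectors $u$ are drawn from a prior and have no ties. Each induces a ranking $\pi_u$ of $S+o$. An agent *accepts* $s$ if $u_s>0$. A prior is *explicit* if it is given as a finite list of rational utility vectors with their probabilities.

A *rule* $x$ maps each ranking to a lottery over $S+o$. Its *welfare* is $\mathbb E[u\cdot x(\pi_u)]$, and its *usage* of $s$ is $\mathbb E[x_s(\pi_u)]$. The rule is

- *feasible* if no usage exceeds capacity;
- *incentive compatible* if $u\cdot x(\pi_u)\ge u\cdot x(\pi)$ for every $u$ without ties and every $\pi$;
- *ordinally efficient* if no rule with the same usage gives every agent a stochastically dominant lottery, strictly so for a positive mass;
- *valid* if it is incentive compatible and ordinally efficient.

Let OPT be the largest welfare of a feasible incentive-compatible rule. Let FB be the *first best*, the largest feasible welfare when utilities are observed. A feasible rule with welfare FB is ordinally efficient, since a dominating rule would have higher welfare.

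A *polymatroid* is a monotone submodular set function $h$ with $h(\varnothing)=0$. Write $h(A\mid B)=h(A\cup B)-h(B)$.

**Lemma 1 (Ashlagi and Shi 2016, Lemma 5).** *A rule $x$ is incentive compatible if and only if there is a polymatroid $f$ on $S+o$ with $f(S+o)=1$ such that $x_s(\pi)=f(s\mid B)$, where $B$ is the set that $\pi$ ranks above $s$.*

Thus, for an explicit prior, OPT is the value of a linear program with $2^{m+1}$ variables. It can be computed in time $2^{O(m)}$ times a polynomial in the input length.

Atoms in the prior are only a convenience. Spreading each atom over a small cube centered on it changes neither the welfare nor the usage of any rule.

## 3. Computing the Optimal Mechanism

### 3.1. Exact Optimization

We consider two classes of markets with explicit priors.

- In a *ten-ranking market*, the prior is uniform on ten utility vectors.
- In a *two-choice market*, each agent accepts at most two services and ranks them according to one common order of $S$.

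**Theorem 1.** *In each of the two classes, deciding whether $\mathrm{OPT}=\mathrm{FB}$ is EXPTIME-complete. There is a constant $c>0$ such that no deterministic algorithm decides it in time $O(2^{cm})$. Both statements hold even if the input has length polynomial in $m$, utilities are integers of size $O(m)$, and all denominators are polynomial in $m$. Both remain true if OPT is taken over valid rules.*

Two acceptable services are needed. If every agent accepts at most one, it is optimal to offer each service with the largest probability that its capacity allows.

The proof is in the appendix, and its outline is as follows. By Lemma 1, the lottery of a group of agents reveals $f$ along one chain of sets. Two chains that pass through disjoint blocks in opposite directions intersect in single blocks. By submodularity they bound $f$ on all the blocks at once, provided a third group certifies that $f$ is additive across the blocks.

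Additivity would make the problem trivial. We therefore impose it only conditional on a *switch* service placed at the head of the chains. Upper bounds survive further conditioning, while additivity does not. After conditioning on three switches, $f$ must satisfy three overlapping families of local constraints, and these suffice to encode a computation. This uses nine groups. A tenth prevents the conditioned function from vanishing.

One obstacle remains. Groups that consume the same services in opposite orders would want to trade, so the first best would not select their lotteries. We let these groups consume private *guard* services instead. The guards impose the same upper bounds and cause no inefficiency.

### 3.2. Approximate Optimization

In the *approximation problem* we are given a market with utilities in $[-1,1]$, a target $\omega$ and a tolerance $\varepsilon>0$. We must distinguish two cases:

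- **(Y)** Some feasible incentive-compatible rule has welfare at least $\omega$.
- **(N)** Every incentive-compatible rule that exceeds no capacity by more than $\varepsilon$ has welfare below $\omega-\varepsilon$.

We also pose the problem for *mixtures of ten logits*. Here $u_s=u^j_s+\beta(\zeta_s-\zeta_o)$, where $j$ is uniform on $\{1,\dots,10\}$ and the $\zeta$'s are independent standard Gumbel variables. The input lists $\beta>0$ and the mean vectors $u^j\in[-1,1]^S$.

**Theorem 2.** *For explicit priors, the approximation problem is EXPTIME-complete when $\varepsilon$ is written in binary, and PSPACE-complete when $1/\varepsilon$ is written in unary. Both hardness results hold for ten-ranking markets and for two-choice markets, even if the rule in case* (Y) *is promised to be valid. Without that promise, they also hold for mixtures of ten logits.*

Under a logit mixture every ranking has positive probability. The difficulty therefore does not depend on protecting agents who never appear.

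**Corollary 1.** *Suppose that for every ten-ranking market with utilities in $[-1,1]$ and every $\varepsilon$, some feasible incentive-compatible rule with welfare at least $\mathrm{OPT}-\varepsilon$ is computed by a Boolean circuit of size polynomial in the input length and $1/\varepsilon$. Then $\mathrm{PSPACE}=\Sigma_2^p$.*

Now draw $n$ agents independently from the prior and supply $\lfloor nq_s\rfloor$ units of each service. Let $\mathrm{OPT}_n$ be the best expected welfare per agent of a randomized ordinal mechanism in which truthful reporting is a dominant strategy for every utility vector.

**Corollary 2.** *For ten-ranking priors, computing $\mathrm{OPT}_n$ within $\varepsilon$ is PSPACE-hard when $n$ and $1/\varepsilon$ are written in unary. It is EXPTIME-hard when they are written in binary.*

### 3.3. One-Dimensional Priors

**Theorem 3.** *If the support of an explicit prior lies on a line, an optimal incentive-compatible rule can be found in polynomial time and evaluated at any ranking in polynomial time.*

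This covers all priors with two support points. Along a line, each pair of options changes order at most once. It is then enough to choose, for each pair, how much probability moves when the order changes.

## 4. Comparing Simple and Optimal Mechanisms

A *random-menu rule* draws a nonempty subset of $S+o$, independently of the report, and gives the agent her favorite member. It is *lottery-plus-cutoff* if the possible menus are nested.

A deterministic strategy-proof mechanism gives each agent her favorite option from a set determined by the other agents' reports. So, with independent reports, every lottery over such mechanisms presents each agent with a random-menu rule.

**Theorem 4.**

(i) *For every incentive-compatible rule $x$, some lottery-plus-cutoff rule gives every agent at least $1/m$ of her utility under $x$, and no more of any service in $S$ than $x$ does.*

(ii) *For every odd $m\ge3$ and every $\gamma>0$, there is a market with $\mathrm{OPT}>0$ in which every feasible random-menu rule has welfare at most $\big(\tfrac{4}{m-1}+\gamma\big)\mathrm{OPT}$.*

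In the example for (ii), the planner protects a scarce service by spreading low-value agents uniformly over their top $k$ choices. Menus can divert these agents only by offering far more of the other services than capacity allows.

## 5. Discussion

The large-market approximation does not by itself make optimal ordinal design tractable. Neither a constant number of preference classes nor short lists is enough. An efficient method must restrict the prior further or restrict the mechanism, and Theorem 4 gives the worst-case cost of the usual restriction.

Our results have limits. They are worst-case results. If the prior gives every ranking positive probability and exact ordinal efficiency is also required, then only cutoff rules remain (Ashlagi and Shi 2016, Theorem 2), and our lower bounds do not apply. We do not determine the complexity for three to nine rankings, or for a fixed tolerance. We also do not address Ashlagi and Shi's question about optimal valid cardinal mechanisms.

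## Appendix. Omitted Proofs

### A.1. Exact Optimization

We use three standard facts about a polymatroid $h$.

- **(F1)** $h(A\mid B)$ is nonnegative, subadditive in $A$ and nonincreasing in $B$. Also $h(A\mid C)\le h(A\mid B)+h(B\mid C)$.
- **(F2)** $\sum_i h(B_i)-h(\bigcup_i B_i)$ is nonnegative and nondecreasing in each $B_i$. For two sets this follows from (F1), and the general case follows by telescoping.
- **(F3)** Polymatroids are preserved by sums, by truncation $\min\{h,a\}$, by conditioning $h(\cdot\mid C)$, and by substitution $B\mapsto h(\kappa(B))$. Here $\kappa$ maps elements to sets and $\kappa(B)=\bigcup_{y\in B}\kappa(y)$.

**Definition 1.** A *system* consists of a finite set $V$, a goal $t\in V$, a positive integer $v$, and constraints of two kinds on a polymatroid $g$ on $V$.

- An *implication* $A\to y$, with $A\neq\varnothing$ and $y\notin A$, requires $g(y\mid A)=0$. Its *key* is $A$ and its *scope* is $A+y$.
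- A *bound* requires $g(y)\le d$, for an integer $1\le d\le v$. Its key and scope are both $\{y\}$.

A *solution* meets all constraints and has $g(t)=g(V)=v$. An *$\eta$-solution* violates no constraint by more than $\eta$ and has $g(t)\ge v-\eta$.

The system is *layered* if its constraints are split into three layers, scopes within each layer are disjoint, $t$ lies in no key, and every other element lies in some key.

Theorem 1 follows from two propositions, which we prove in A.2 and A.3.

**Proposition 1.** *From a layered system one can construct, in time polynomial in $|V|$ and $v$, a ten-ranking market and a two-choice market. Each has $m=O(|V|)$ services, integer utilities of size $O(m)$, positive capacities, and denominators polynomial in $|V|$ and $v$. In each market the following hold.*

(a) *If the system has a solution, then $\mathrm{OPT}=\mathrm{FB}$.*

(b) *If an incentive-compatible rule has welfare at least $\mathrm{FB}-\varepsilon$ and exceeds no capacity by more than $\varepsilon\ge0$, then the system has a $C\varepsilon$-solution, where $C$ is polynomial in $|V|$ and $v$.*

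**Proposition 2.** *Fix a language $\mathcal L$ in one of the classes below. From an input of length $\ell$ one can construct in polynomial time a layered system with $v=O(|V|)$. It has a solution if the input is not in $\mathcal L$, and no $\eta$-solution if the input is in $\mathcal L$. The parameters are as follows.*

(i) *For $\mathcal L\in\mathrm{DTIME}(2^{O(\ell)})$: $|V|=O(\ell)$ and $\eta=0$.*

(ii) *For $\mathcal L\in\mathrm{EXPTIME}$: $\eta=2^{-\mathrm{poly}(\ell)}$.*

(iii) *For $\mathcal L\in\mathrm{PSPACE}$: $\eta=1/\mathrm{poly}(\ell)$.*

**Proof of Theorem 1.** Membership in EXPTIME follows from Lemma 1. Combine Proposition 2(i) with Proposition 1 at $\varepsilon=0$. This reduces the complement of any $\mathcal L\in\mathrm{DTIME}(2^{O(\ell)})$ to the question $\mathrm{OPT}=\mathrm{FB}$, with $m\le C'\ell$ for a constant $C'$. Padding gives EXPTIME-hardness.

By the time hierarchy theorem we may choose $\mathcal L\in\mathrm{DTIME}(2^{3\ell})\setminus\mathrm{DTIME}(2^{\ell})$. This rules out running time $O(2^{m/C'})$.

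A feasible incentive-compatible rule with welfare FB is valid, so the answer is the same over valid rules. ∎

Both propositions use the next lemma. Write $g\preceq h$ if $g(y\mid B)\le h(y\mid B)$ for all $y$ and $B$.

**Lemma 2 (Switches).** *Let $Z$ be a set of $k$ elements disjoint from $V$. For $J\subseteq Z$ let $h_J$ be a polymatroid on $V$ with values at most $N$, such that $h_{J'}\preceq h_J$ whenever $J\subseteq J'$. Then*
$$H(J\cup B)=N\sum_{i=0}^{|J|-1}(k-i)+h_J(B)\qquad(J\subseteq Z,\ B\subseteq V)$$
*is a polymatroid on $Z\cup V$.*

**Proof.** The marginal value of $y\in V$ is $h_J(y\mid B)$. It is nonnegative and nonincreasing in $J$ and $B$.

The marginal value of $z\in Z\setminus J$ is $N(k-|J|)-[h_J(B)-h_{J+z}(B)]$. The bracket lies in $[0,N]$ and is nondecreasing in $B$. So this marginal value is nonincreasing in $B$ and lies between $N(k-|J|-1)$ and $N(k-|J|)$. It is therefore nonnegative and nonincreasing in $J$. ∎

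### A.2. From Systems to Markets

**Proof of Proposition 1.**

*Step 1: A polymatroid with known values.* For each constraint, define a polymatroid on subsets $B$ of its scope by
$$v\big(|B\cap A|+\min\{|B|,|A|\}\big)\ \text{ for }A\to y,\qquad\qquad d\,|B|\ \text{ for }g(y)\le d.$$
This function is additive on the key. Each key element has *weight* $2v$ in the first case and $d$ in the second. The key and the scope have the same value, which we call the weight of the constraint.

For layer $c\in\{1,2,3\}$, let $D_c(B)$ be the sum of these functions over the layer, each evaluated on the part of $B$ in its scope, plus $v$ for each element of $B$ outside the layer's scopes.

Suppose $g$ is a solution. We claim that $g\preceq D_c\preceq 2v|\cdot|$. The second relation is immediate. For the first, every marginal value of $g$ is at most $v$, and those of $D_c$ are at least $v$ with two exceptions:

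- The marginal value of $y$ given a superset of $A$, for $A\to y$, is zero. It is also zero under $g$.
- The marginal value of a bounded element is $d$. It is at most $d$ under $g$.

Let $Z=\{z_1,z_2,z_3\}$, $N=2v|V|$ and $M=7N$. Apply Lemma 2 with $h_\varnothing=2v|\cdot|$, $h_{\{z_c\}}=D_c$, and $h_J=g$ for $|J|\ge2$. We obtain a polymatroid $H\le M$ with
$$H(B+z_c)=3N+D_c(B)\ \ (B\subseteq V),\quad H(\{z_1,z_2\})=5N,\quad H(Z)=6N,\quad H(Z+t)=6N+v.\tag{1}$$
The right-hand sides do not involve $g$. We use them to define the markets whether or not a solution exists.

For part (b), write $a\lesssim b$ if $a\le b+\varepsilon\cdot\mathrm{poly}(|V|,v)$, and $a\approx b$ if this holds in both directions. We add only polynomially many such estimates. It suffices to find a polymatroid $h$ on a superset of $Z\cup V$ such that
$$h(t\mid Z)\gtrsim v\qquad\text{and}\qquad h(C\mid z_c)\lesssim d\lesssim h(K\mid z_c)\tag{2}$$
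for every constraint in layer $c$ with scope $C$, key $K$ and weight $d$. Indeed, (F1) then gives $h(C\mid Z)\lesssim d$ and $h(C\mid K\cup Z)\le h(C\mid K+z_c)\approx0$. So $h(\cdot\mid Z)$ restricted to $V$ is the required approximate solution.

*Step 2: Accounting common to both markets.* Each market has $k$ equally likely groups. Group $j$ has an ordered *list* of acceptable services, on which its utilities are positive integers. Its other utilities are distinct integers in $[-m,-1]$.

Group $j$ also has integer *targets* $a^j_s\ge0$ for the services on its list, with sum at most $M$. Targets not mentioned are zero. We set $q_s=\sum_j a^j_s/(kM)$.

Let $u^*_s=\max_j u^j_s$, and call the pair $(j,s)$ *stray* if $u^j_s<u^*_s$. In both markets, every service will have a positive target in some group, and stray pairs will have target zero. Hence $u^*_s\ge1$ and $\mathrm{FB}=\sum_s u^*_sq_s$.

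Given a rule as in (b), let $f$ be its polymatroid and put $h=Mf$. The *amount* of $s$ received by group $j$ is $\hat a^j_s=h(s\mid B)$, where $B$ is the set that $j$ ranks above $s$. Since utilities are integers, the welfare assumption gives
$$\sum_{(j,s)\text{ stray}}\hat a^j_s+\sum_s u^*_s\sum_j\big(a^j_s-\hat a^j_s\big)\le kM\varepsilon.$$
The capacity assumption makes each inner sum at least $-kM\varepsilon$. Therefore
$$\hat a^j_s\approx0\ \text{ for stray pairs},\qquad \sum_j\hat a^j_s\approx\sum_j a^j_s\ \text{ for every }s.\tag{3}$$

For (a), each service $s$ will *stand for* a set $\kappa(s)\subseteq Z\cup V$. The elements of $Z\cup V$ are services and stand for themselves. Given a solution, define
$$f(B)=\min\{1,\ H(\kappa(B\cap S))/M+\mathbf 1[o\in B]\}.\tag{4}$$
By (F3) and Lemma 1, this defines an incentive-compatible rule. It assigns no unacceptable service. If its amounts equal the targets, it is feasible and attains FB.

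*Step 3: The ten-ranking market.* Fix an order of $Z\cup V$ that begins with $Z$. For a layer $c$, let $C_1,\dots,C_r$ be its scopes, $K_1,\dots,K_r$ its keys, and $d_1,\dots,d_r$ its weights. Create three groups for this layer.

- The *forward* group lists $p_0,z_c,p_1,C_1,\dots,p_r,C_r$, with each $C_i$ in any order. The guards $p_i$ are new services that appear on no other list. Guard $p_0$ stands for $\{z_c\}$ and has target $3N$. For $i\ge1$, guard $p_i$ stands for $C_i$ and has target $d_i$.
- The *backward* group is defined in the same way, with its own guards and the scopes in reverse order.
- The *key* group lists $z_c$ and then $K_1\cup\dots\cup K_r$ in the fixed order. Its targets are $3N$ for $z_c$ and the weights for the key elements.

The tenth group lists $p,z_1,z_2,z_3,t$. Its new guard $p$ stands for $Z$ and has target $6N$. Its target for $t$ is $v$.

The $i$th entry of a forward or backward list has utility $m+1-i$. The $i$th entry of the tenth list has utility $2m+1-i$. A service on a key list has utility $3m+1-i$, where $i$ is its position in the fixed order.

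Every element of $Z\cup V$ other than $t$ lies on a key list, and $t$ lies on none. So the pairs that are not stray are exactly these: a guard with its own group, $t$ with the tenth group, and a key group with a service on its list. This verifies the requirements of Step 2. By (1), rule (4) gives each group exactly its targets, which proves (a).

For (b), note that each guard, each $z_c$, and $t$ belongs to only one pair that is not stray. By (3), the amount of that pair is approximately its target. In particular,
$$h(z_c)\approx3N,\qquad h(t\mid Z)\ge h(t\mid Z+p)\approx v.$$

Fix a layer, and use subscripts $\le i$ and $\ge i$ for unions and sums. Adding amounts along the forward and backward lists and using monotonicity gives
$$h(C_{\le i}\mid z_c)\lesssim d_{\le i},\qquad h(C_{\ge i}\mid z_c)\lesssim d_{\ge i}.\tag{5}$$

The key group receives a total of $h(K_{\le r}+z_c)$ from its list. By (5), this is at most approximately its total target $3N+d_{\le r}$. By (3), the three key groups together receive approximately the sum of their targets. Hence each does, and
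$$h(C_{\le r}\mid z_c)\ge h(K_{\le r}\mid z_c)\approx d_{\le r}.$$

Since $C_{\le i}\cap C_{\ge i}=C_i$, submodularity gives
$$h(C_i\mid z_c)\le h(C_{\le i}\mid z_c)+h(C_{\ge i}\mid z_c)-h(C_{\le r}\mid z_c)\lesssim d_i.$$
Subadditivity then gives
$$h(K_i\mid z_c)\ge h(K_{\le r}\mid z_c)-\sum_{i'\ne i}h(C_{i'}\mid z_c)\gtrsim d_i.$$
This proves (2).

*Step 4: The two-choice market.* For each constraint in layer $c$, write down $z_c$, then the elements of its key, and then the remaining element of its scope, if any. Also write down the sequence $z_1,z_2,z_3,t$.

Let $\mathcal A$ be the family of nonempty initial segments of these sequences, viewed as sets. It has $O(|V|)$ members, and (1) specifies the number $H(A)$ for each. Every $A\in\mathcal A$ with $|A|\ge2$ has a last element $y_A$ and a predecessor $A^-=A\setminus\{y_A\}\in\mathcal A$.

For each $A\in\mathcal A$, add a guard $p_A$. If $|A|\ge2$, also add a proxy $s_A$. Both stand for $A$. If $A=\{z_c\}$, put $s_A=z_c$. Create the following groups for each $A$, omitting those that mention $A^-$ or $y_A$ when $|A|=1$.

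- A *high* group lists $s_A$, with target $H(A)$.
- A *high* group lists $s_{A^-},y_A$, with targets $H(A^-)$ and $H(A)-H(A^-)$.
- For each $s\in\{s_A,s_{A^-},y_A\}$, a *low* group lists $p_A,s$, with targets $H(A)$ and $0$.

Order the services as guards, new proxies, $z_1,z_2,z_3$, and then $V$. Every list follows this order. Low groups have utilities $2,1$. A service on a high list has utility $m+3-i$, where $i$ is its position in the order.

Every service other than a guard has a positive target in some high group. So the only stray pairs on lists are the second entries of low groups, and the requirements of Step 2 hold. Rule (4) meets all targets, which proves (a).

For (b), equation (3) gives $h(p_A)\approx H(A)$ and $h(s\mid p_A)\approx0$ for each low list $p_A,s$. Hence
$$h(\{s_A,s_{A^-},y_A\})\lesssim H(A).\tag{6}$$
So each high group receives at most approximately its total target. By (3), the high groups together receive approximately the sum of their targets. Therefore
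$$h(s_A)\approx H(A)\approx h(\{s_{A^-},y_A\}).$$

With (6), this shows that $h(s_A\mid\{s_{A^-},y_A\})\approx0$ and $h(\{s_{A^-},y_A\}\mid s_A)\approx0$. By (F1),
$$h(s_A\mid A)\le h(s_A\mid\{s_{A^-},y_A\})+h(s_{A^-}\mid A^-),$$
$$h(A\mid s_A)\le h(\{s_{A^-},y_A\}\mid s_A)+h(A^-\mid s_{A^-}).$$
Errors thus add along each sequence, and both left-hand sides are approximately zero. It follows that $h(A)\approx H(A)$ for all $A\in\mathcal A$, which implies (2). ∎

### A.3. From Computations to Systems

**Proof of Proposition 2.**

*Step 1: Machines.* A machine has a finite set of states, an alphabet $\Gamma$ with $|\Gamma|\ge2$, and a circular tape $w\in\Gamma^n$ with $n\ge2$. A *move* applies to tapes with a specified symbol in cell 1. It overwrites that symbol by a specified symbol and rotates the tape one cell in a specified direction.

We define a value $\mathrm{val}_k(r,w)$ for each state $r$. There is one accepting state, with value $1$, and one rejecting state, with value $0$. All other states have value $0$ at $k=0$. For $k\ge1$ they behave as follows.

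- A *moving* state selects a move and a next state according to the symbol in cell 1. It takes the $(k-1)$-step value of the result.
- A *branching* state $r$ has two distinct successors $r',r''$ and leaves the tape unchanged. If their $(k-1)$-step values are $a$ and $b$, its value is $\max\{a,b\}$ for a *choice* state, $(a+b)/2$ for a *coin* state, and $\max\{0,a+b-1\}$ for a *universal* state.

The values increase to a limit $\mathrm{val}$, which satisfies the same recursions.

We use three published results.

- Every language in $\mathrm{DTIME}(2^{O(\ell)})$ is accepted by an alternating machine in space $O(\ell)$ (Chandra et al. 1981).
- Every language in EXPTIME has a public-coin interactive proof whose verifier uses polynomial space and exponential time (Fortnow and Lund 1993).
- Every language in PSPACE has a public-coin interactive proof whose verifier uses polynomial time (Shamir 1992).

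In the last two cases, choice states supply the prover's bits and coin states supply the verifier's coins. So in each case there is a fixed machine with a nonaccepting start state $r_0$. Each input determines a tape $w^0$ and a time $\tau$ such that
$$\mathrm{val}_\tau(r_0,w^0)\ge\tfrac23\ \text{ for inputs in }\mathcal L,\qquad \mathrm{val}(r_0,w^0)\le\tfrac13\ \text{ otherwise.}$$
In case (i), $n=O(\ell)$. In cases (ii) and (iii), $n$ is polynomial and there are no universal states. The time $\tau$ is exponential in (ii) and polynomial in (iii). Constants below may depend on the machine.

*Step 2: Linear equations.* The set $R$ of *registers* consists of the states, a register $\mathrm{nil}$, and two auxiliary registers $\hat r,\check r$ for each branching state $r$. Consider the following equations in unknowns $\delta_r(w)$. An equation written without arguments holds at every tape.

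| Source | Equations |
|---|---|
| Moving state $r$, with move $\mu$ to state $r'$ | $\delta_r(w)=\delta_{r'}(\mu w)$ wherever $\mu$ applies |
| Choice state | $\delta_r+\delta_{\rm nil}=\delta_{r'}+\delta_{\hat r}$ and $\delta_r+\delta_{\rm nil}=\delta_{r''}+\delta_{\check r}$ |
| Coin state | $\delta_r=\delta_{\hat r}$ and $\delta_r+\delta_{\hat r}=\delta_{r'}+\delta_{r''}$ |
| Universal state | $\delta_r+\delta_{\rm acc}+\delta_{\rm nil}=\delta_{r'}+\delta_{r''}+\delta_{\hat r}$ |
| $r\in\{\rm acc,nil\}$ and every possible move $\mu$ | $\delta_r(w)=\delta_r(\mu w)$ wherever $\mu$ applies |

Add the initial conditions
$$\delta_{\rm nil}(w^0)=0,\qquad\delta_{\rm acc}(w^0)=2,\qquad\delta_{r_0}(w^0)=1.$$

Suppose the input is not in $\mathcal L$. Then these equations have a solution with values in $[0,2]$. For states put $\delta_r=2\theta+2(1-\theta)\mathrm{val}(r,\cdot)$, with $\theta\in[0,\frac12]$ chosen so that $\delta_{r_0}(w^0)=1$. Put $\delta_{\rm nil}=0$. The equations determine the auxiliary registers that occur in them, and the recursions for $\mathrm{val}$ place these in $[0,2]$. Set unused registers to zero.

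Suppose instead that the input is in $\mathcal L$, and that $\delta\ge-\sigma$ satisfies all equations and initial conditions within $\sigma$. Any tape is reached from $w^0$ in $n$ moves. So $\delta_{\rm nil}$ and $\delta_{\rm acc}$ are everywhere within $(n+1)\sigma$ of $0$ and $2$. Induction on $k$ then gives
$$\delta_r(w)\ge2\,\mathrm{val}_k(r,w)-\rho_k$$
for all states. Here $\rho_0=O(n\sigma)$ and $\rho_{k+1}=\rho_k+\rho_0$, or $\rho_{k+1}=2\rho_k+\rho_0$ if universal states occur. At the start this reads $1+\sigma\ge\frac43-\rho_\tau$. This is impossible if $\sigma=0$. Without universal states, it is impossible whenever $\sigma$ is below a small constant times $1/(n\tau)$.

*Step 3: A table of polymatroid values.* Let $\Omega=\{1,\dots,n\}\times\Gamma$, and identify a tape with its $n$ cell–symbol pairs.

A move induces an injection into $\Omega$. Its domain consists of the required pair for cell 1 and all pairs for the other cells. A subset of this domain is a tape if and only if its image is. So each of the constantly many equations $e$ has the form
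$$\sum_{r\in L_e}\delta_r(w)=\sum_{r\in L'_e}\delta_r(\mu_e w)\qquad\text{for all tapes }w\subseteq\Omega_e.$$
Here $\mu_e:\Omega_e\to\Omega$ is such an injection or the identity of $\Omega$, and $|L_e|=|L'_e|=:k_e$. Note that $|\Omega_e|>n$.

Let $X=R\times\Omega$, $X_r=\{r\}\times\Omega$, and $Y_e=\{e\}\times\Omega_e$. For $y=(e,i)$ define
$$\alpha_0(y)=L_e\times\{i\},\qquad\alpha_1(y)=L'_e\times\{\mu_e(i)\}.$$
On $X$, let both maps be the identity.

Let $U$ consist of $X$, all the $Y_e$, and two switches $z_0,z_1$. Put $N_0=4n(|R|+\sum_e k_e)$. Prescribe the following values, for all $r$, all $e$, all $y\in Y_e$, and $b\in\{0,1\}$.

| Sets | Values |
|---|---|
| Each singleton of $X$ | $4$ |
| $X_r$; $X$; $Y_e$ | $4n$; $4n\lvert R\rvert$; $4nk_e$ |
| $\{z_b\}$; $X+z_b$; $Y_e+z_b$ | $2N_0$; $2N_0+4n\lvert R\rvert$; $2N_0+4nk_e$ |
| $\{y,z_b\}$; $\alpha_b(y)+z_b$; $\alpha_b(y)+y+z_b$ | $2N_0+4k_e$ each |
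| $\{\mathrm{nil}\}\times w^0$; $\{\mathrm{acc}\}\times w^0$; $\{r_0\}\times w^0$ | $4n$; $4n-2$; $4n-1$ |

The sizes of these sets sum to $O(n)$, and the values are positive integers of size $O(n)$.

Suppose $\delta$ is an exact solution with values in $[0,2]$. Extend $\delta_r$ by zero to subsets of $\Omega$ that are not tapes, and let
$$G_r(B)=4\min\{|B|,n\}-\delta_r(B).$$
The marginal value of a new element is $4$ if $|B|<n-1$. It lies in $[2,4]$ if $|B|=n-1$, lies in $[0,2]$ if $|B|=n$, and is $0$ if $|B|>n$. Hence $G_r$ is a polymatroid.

Let $G$ be the direct sum of the $G_r$ on $X$. The equations give $G(\alpha_0B)=G(\alpha_1B)$ for every $B\subseteq Y_e$. Define
$$P(B)=G(B\cap X)+\sum_eG\big(\alpha_0(B\cap Y_e)\big).$$
For $y\in Y_e$ and either $b$,
$$G(\alpha_by\mid\alpha_bB)\le G\big(\alpha_by\mid\alpha_b(B\cap Y_e)\big)=P(y\mid B).$$
The same holds for $y\in X$, with $X$ in place of $Y_e$. Thus $G\circ\alpha_b\preceq P\le N_0$. Apply Lemma 2 with $h_\varnothing=P$, $h_{\{z_b\}}=G\circ\alpha_b$ and $h_{\{z_0,z_1\}}=0$. The resulting polymatroid matches the table.

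Conversely, suppose a polymatroid $h$ matches the table within $\eta'$. Put $\delta_r(w)=4n-h(\{r\}\times w)$. By subadditivity, $\delta\ge-n\eta'$. For a tape $w\subseteq\Omega_e$, let $B=\{e\}\times w$. Each of the following steps has error $O(n\eta')$:
$$h(B)\approx h(B\mid z_b)\approx h(\alpha_bB\mid z_b)\approx h(\alpha_bB)\approx\sum_rh(\alpha_bB\cap X_r).$$
The first step is (F2) applied to $Y_e$ and $z_b$. The third is (F2) applied to $X$ and $z_b$. The last is (F2) applied to the $X_r$. The second follows from (F1), since the table bounds both $h(y\mid\alpha_b(y)+z_b)$ and $h(\alpha_b(y)\mid\{y,z_b\})$ by $2\eta'$.

Compare $b=0$ with $b=1$, and use $|L_e|=|L'_e|$. We find that $\delta$ satisfies all equations and initial conditions within $\sigma=O(n\eta')$.

*Step 4: A layered system.* Write $v_A$ for the value prescribed for the set $A$, and let $v=1+\max_Av_A$. Add elements $t',t$, and elements $b_A,b'_A$ for each set in the table. Impose
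$$g(b_A)\le v_A,\quad b_A\to y\ \ (y\in A),\quad g(b'_A)\le v-v_A,\quad A+b'_A\to t',\quad t'\to t.$$

If $h$ matches the table, a solution is
$$g(B)=\min\Big\{v,\ h\Big((B\cap U)\cup\bigcup_{b_A\in B}A\Big)+\sum_{b'_A\in B}(v-v_A)+v\,|B\cap\{t,t'\}|\Big\}.$$
Conversely, by (F1), any $\eta$-solution satisfies
$$v_A-4\eta\le g(A)\le v_A+(|A|+1)\eta.$$

To obtain layers, replace each element other than $t$ by copies. Their number is the least positive even number that is at least the element's number of occurrences. Use a separate copy for each occurrence, and put the rewritten constraints in layer 3. Join the copies of each element by a directed cycle of implications, placed alternately in layers 1 and 2. The result is layered, with $|V|=\Theta(n)$.

A solution of the old system gives one of the new system by substitution. In an $\eta$-solution of the new system, any two copies $y',y''$ of an element satisfy $g(y'\mid y'')\le|V|\eta$. Changing copies therefore changes the value of a set by at most $|V|^2\eta$. Keeping one copy of each element gives a $(2|V|^2+1)\eta$-solution of the old system.

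Thus inputs outside $\mathcal L$ yield a solution. For inputs in $\mathcal L$, an $\eta$-solution would yield $\sigma\le\eta\cdot\mathrm{poly}(n)$ in Step 2, which is impossible for a suitable $\eta$ of the stated size. ∎

### A.4. Approximation Results

**Proof of Theorem 2.**

*Hardness for explicit priors.* Combine Proposition 2(ii) or (iii) with Proposition 1, taking $\omega=\mathrm{FB}$ and $\varepsilon=\eta/C$. Divide utilities, $\omega$ and $\varepsilon$ by the largest absolute utility, which is $O(m)$. In case (Y) the rule attains FB and is therefore valid.

*Logit mixtures.* Take the ten-ranking market before rescaling and add logit noise of scale $\beta\le1$. Adjacent mean utilities differ by at least $1$, and the difference of two Gumbel variables is logistic. So an agent's ranking differs from that of her group with probability at most $\xi=me^{-1/\beta}$.

For any rule, the noise changes each usage by at most $\xi$. Since $\mathbb E[u\mid j]=u^j$, it changes welfare by $\mathbb E\big[u\cdot(x(\pi_u)-x(\pi_{u^j}))\big]$. By Cauchy–Schwarz, this is at most $\mathrm{poly}(m)\sqrt\xi$ in absolute value. Choose $1/\beta=O(\log(m/\varepsilon))$ so that both changes are at most $\varepsilon/4$.

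Use capacities $q_s+\varepsilon/4$, target $\omega-\varepsilon/4$ and tolerance $\varepsilon/4$. Cases (Y) and (N) are both preserved. Now rescale as before.

*Membership.* Lemma 1 gives membership in EXPTIME. For PSPACE we use multiplicative weights (see Arora et al. 2012). We may assume $q_s\le1$ and $|\omega|\le1$.

Fix $f(\varnothing)=0$ and $f(S+o)=1$, and let the other values of $f$ range over $[0,1]$. Case (Y) says that $J=2^{O(m)}$ affine inequalities $\phi_i(f)\ge0$ have a solution in this box. They are the inequalities $f(s\mid B)\ge0$ and $f(s\mid B)\ge f(s\mid B+s')$ for distinct $s,s'\notin B$, the capacity constraints, and the welfare target. After division by $m+2$, each satisfies $|\phi_i|\le1$ on the box.

Let $\lambda\le\frac12$ and $T=\lceil\lambda^{-2}\log_2J\rceil$. In round $k\le T$, give inequality $i$ the weight $\prod_{l<k}(1-\lambda\phi_i(f^l))$. Let $f^k$ maximize the weighted sum of the $\phi_i$ over the box. That is, set each free coordinate to $1$ if its coefficient is positive and to $0$ otherwise.

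If the maximum is ever negative, (Y) is false. Otherwise the total weight never increases, so $\prod_{k\le T}(1-\lambda\phi_i(f^k))\le J$ for each $i$. Since $\ln(1-a)\ge-a-a^2$ for $|a|\le\frac12$, the average $\bar f$ of the $f^k$ satisfies $\phi_i(\bar f)\ge-2\lambda$ for all $i$.

The function $1-(1-|B|/(m+1))^2$ satisfies each unscaled monotonicity and submodularity inequality with slack at least $(m+1)^{-2}$. Mix it into $\bar f$ with weight $2\lambda(m+2)(m+1)^2$. The result is a polymatroid that misses the capacities and the target by $O(\lambda m^4)$. If $\lambda$ is a small constant times $\varepsilon/m^4$, this shows that (N) is false.

When $1/\varepsilon$ is unary, $T$ is polynomial. A coordinate of $f^k$ is computed by looping over the inequalities and recomputing earlier coordinates recursively. The recursion has depth at most $T$. Each level stores counters and rational numbers with a common denominator of polynomial length. The algorithm therefore uses polynomial space. ∎

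**Proof of Corollary 1.** Guess the circuit. Check its usage, and check that its welfare is at least $\omega-\varepsilon$, by evaluating it at the ten rankings. Then check, for all $\pi$ and $\pi'$, that $x(\pi)$ is a lottery that stochastically dominates $x(\pi')$ according to $\pi$. This condition is equivalent to incentive compatibility and is in coNP. The procedure accepts in case (Y) and rejects in case (N), so it solves a PSPACE-hard problem in $\Sigma_2^p$. ∎

**Proof of Corollary 2.** Averaging the interim rules of a finite mechanism gives a feasible incentive-compatible rule. Hence $\mathrm{OPT}_n\le\mathrm{OPT}$.

Conversely, take an optimal rule and mix it with the outside option, giving the latter weight $\theta$. Apply the mixture to the agents one at a time. Once any service is exhausted, give all remaining agents the outside option. Whether an agent is served depends only on earlier agents, so truthful reporting is dominant.

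If $\theta nq_s\ge2$ for all $s$, Chebyshev's inequality bounds the probability of exhaustion by $\sum_s4/(\theta^2nq_s)$. In our markets $q_s\ge1/\mathrm{poly}(m)$. So some $n=\mathrm{poly}(m,1/\theta)$ gives $\mathrm{OPT}_n\ge\mathrm{OPT}-3\theta$, for utilities in $[-1,1]$. With $\theta=\varepsilon/9$, an estimate of $\mathrm{OPT}_n$ within $\varepsilon/4$ distinguishes (Y) from (N). ∎

### A.5. One-Dimensional Priors and Simple Mechanisms

**Proof of Theorem 3.** Let $\pi^1,\dots,\pi^k$ be the rankings in their order along the line. Let $E_j$ be the set of pairs $(s,s')$ in $S+o$ with $s$ above $s'$ in $\pi^j$ and below it in $\pi^{j+1}$. Each unordered pair occurs in at most one $E_j$.

We claim that lotteries $x^1,\dots,x^k$ extend to an incentive-compatible rule if and only if there are numbers $c_{ss'}\ge0$ with
$$x^{j+1}-x^j=\sum_{(s,s')\in E_j}c_{ss'}(\mathbf e_{s'}-\mathbf e_s)\qquad(j<k).\tag{7}$$

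For necessity, pass from $\pi^j$ to $\pi^{j+1}$ by adjacent swaps of the pairs in $E_j$. By Lemma 1, a swap directly below the set $B$ moves probability $f(s'\mid B)-f(s'\mid B+s)\ge0$ from $s$ to $s'$.

For sufficiency, let
$$f_0(B)=x^1(B)+\sum c_{ss'}\mathbf 1[s'\in B,\ s\notin B],\qquad f(A)=\min_{B\supseteq A}f_0(B).$$
The function $f_0$ is a modular function plus a directed cut function, so it is submodular. Thus $f$ is monotone and submodular, and it is computed by a minimum cut.

By (7), $f_0(B)\ge x^j(B)$ for every $B$, with equality on initial segments of $\pi^j$. Since $x^j\ge0$, we have $f(A)=x^j(A)$ on these segments, including $\varnothing$ and $S+o$. Lemma 1 proves the claim. Maximizing welfare subject to (7) and the capacities is a linear program of polynomial size. ∎

**Proof of Theorem 4.** (i) Let $f$ be the polymatroid of $x$. Order $S$ greedily: with $B_{k}=\{s_1,\dots,s_{k}\}$, let $s_k$ minimize $f(s\mid B_{k-1})$ over $s\in S\setminus B_{k-1}$. Call the minimum $\lambda_k$. Offer the menu $\{s_k,\dots,s_m,o\}$ with probability $\lambda_k/m$, and $\{o\}$ with the remaining probability. These menus are nested.

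If an agent picks $s\in S$ from the $k$th menu, everything she prefers to $s$ lies in $B_{k-1}$. Under $x$ she therefore receives $s$ with probability at least $f(s\mid B_{k-1})\ge\lambda_k$. Summing over at most $m$ menus shows that she now receives no more of $s$.

If $s_l$ is the last element of $A\subseteq S$, the menu meets $A$ with probability $f(B_l)/m\ge f(A)/m$. Her new utility is thus at least
$$\frac1m\int_0^\infty f(\{s:u_s>\theta\})\,d\theta.$$
The integral equals $\sum_{s:u_s>0}u_sx_s(\pi_u)$, which is at least her utility under $x$.

(ii) Let $m=2k+1$. The services are a set $C$ of size $2k$ and a service $t$. Masses and capacities can be rescaled together, so we do not normalize them. Let $\mu=1/\big(k\binom{2k}{k}\big)$ and $\nu=\gamma\mu/2$. There are three kinds of agents.

- For each $s\in C$, a mass $1$ accepts only $s$.
- For each $k$-element set $K\subseteq C$, a mass $\mu$ accepts the members of $K$ followed by $t$.
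- A mass $\nu$ accepts only $t$ and values it at $1/\nu$.

Make the positive utilities of the first two kinds so small that they contribute at most $\gamma/2$ to welfare. Give each $s\in C$ capacity $(k+1)/k^2$, and give $t$ capacity $\nu$.

Consider the polymatroid
$$f(B)=\min\{1,\ |B\cap C|/k+|B\cap\{t,o\}|\}.$$
Its rule uses at most $1/k+1/k^2$ of each $s\in C$. It gives $t$ to all agents of the third kind and to nobody else. It assigns no unacceptable service. Hence $\mathrm{OPT}\ge1$.

Now let $\mathcal M$ be the menu of a feasible random-menu rule. The first kind of agent forces $\Pr[s\in\mathcal M]\le(k+1)/k^2$ for each $s\in C$. By Markov's inequality, $\Pr[|\mathcal M\cap C|\ge k+1]\le2/k$.

If $t\in\mathcal M$ and $|\mathcal M\cap C|\le k$, some set $K$ misses $\mathcal M$, and its agents take $t$. The capacity of $t$ limits this event to probability $\nu/\mu=\gamma/2$. Welfare is therefore at most
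$$\Pr[t\in\mathcal M]+\gamma/2\le 2/k+\gamma=4/(m-1)+\gamma.\qquad∎$$
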